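# THE SHARP LIMIT OF GRADUATED NON-CONVEXITY FOR SPARSE REPRESENTATION

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Smoothed $\ell^0$ (SL0) and Robust-SL0 rest on one premise: a local optimum can be followed while a quadratic penalty is gradually made non-convex. We determine exactly how many Gaussian measurements this premise requires. For every coefficient distribution of finite variance, a scalar variational formula gives a threshold on the ratio of equations to unknowns. Above it, a suitable family of penalties has a curve of nondegenerate local minima leading arbitrarily close to the signal. Every sufficiently gradual schedule follows this curve, and a number of steps independent of the dimension suffices. Below the threshold, no smooth family built from finitely many coordinate averages has such a curve. The threshold is strictly smaller than that of basis pursuit for every sparse distribution. For 0/1 signals of density between 6% and 94%, it is strictly larger than that of Bayesian message passing.

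**Index Terms**— Sparse representation, smoothed $\ell^0$, graduated non-convexity, phase transition, message passing

### 1. INTRODUCTION

Compressed sensing and overcomplete signal representation ask for a sparse vector $\mathbf s_0\in\mathbb R^m$ given $\mathbf x=\mathbf A\mathbf s_0$, where $\mathbf A$ is $n\times m$ and $n<m$. For Gaussian $\mathbf A$, methods are compared by the smallest ratio $\delta=n/m$ at which they succeed. Basis pursuit (BP) needs the Donoho–Tanner ratio $\delta_{\rm BP}$ [1, 2]. When the coefficient distribution is known, Bayesian approximate message passing (AMP) needs a smaller ratio $\delta_{\rm AMP}$ [3]. No first-order method with a bounded number of iterations does better [4].

SL0 [5] and Robust-SL0 [6] take a third route, graduated non-convexity (GNC) [7]. They sharpen a smooth penalty in stages and start each stage from the previous answer. The stability theorem of [6] assumes that this process escapes bad local optima, and leaves open how gradual it must be. Sufficient conditions of restricted-isometry type appear in [8], but they do not locate a threshold.

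Experiments show that SL0 can beat BP [9], and two-step reweighting provably does so for certain amplitude distributions [10]. Statistical-physics calculations for annealing particular penalties inside AMP fall slightly short of $\delta_{\rm AMP}$ [11, 12]. In related problems, the weakness of local search has been attributed to glassy states [13]. Rigorous asymptotics exist for fixed non-convex objectives [14, 15]. The result closest in aim to ours is the barrier for convex penalties in [16].

In this paper we find the limit $\delta_{\rm GNC}$ of continuation through nondegenerate local minima, optimized over the penalties. We prove that
$$\delta_{\rm AMP}\le\delta_{\rm GNC}<\delta_{\rm BP}$$
for every sparse distribution, and that the first inequality is strict for ordinary 0/1 signals. The gap persists although the instability associated with glassy states can always be avoided above $\delta_{\rm AMP}$.

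Section 2 defines the class of methods, and Section 3 introduces the scalar equations and the threshold. Section 4 proves that the threshold is sharp. Section 5 compares it with BP and AMP, and Section 6 concludes.

### 2. GRADUATED NON-CONVEXITY

The entries of $\mathbf A$ are independent $\mathcal N(0,1/n)$, and $m\to\infty$ with $n/m\to\delta\in(0,1)$. The entries of $\mathbf s_0$ are independent of $\mathbf A$ and are independent copies of a non-constant variable $X$ with $\mathbb EX^2<\infty$. We put $p=\mathbb P(X\ne0)$. Unless noise is mentioned, $\mathbf x=\mathbf A\mathbf s_0$.

For vectors in $\mathbb R^m$ or $\mathbb R^n$ we write $\langle\mathbf u,\mathbf w\rangle=\mathbf u^\top\mathbf w/m$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. For random variables, the same symbols refer to $L^2$. "W.h.p." means with probability tending to one.

In Lagrangian form, a stage of Robust-SL0 minimizes $\frac12\|\mathbf A\mathbf s-\mathbf x\|_2^2+\lambda\sum_i(1-e^{-s_i^2/2\sigma^2})$. More generally, a *family* is
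$$\Phi_t(\mathbf s)=\tfrac12\|\mathbf A\mathbf s-\mathbf x\|_2^2+m\,\Psi_t\Big(\frac1m\sum_i f_t(s_i)\Big),\qquad 0\le t\le1,\tag{1}$$
where $f_t:\mathbb R\to\mathbb R^d$ and $\Psi_t:\mathbb R^d\to\mathbb R$ are $C^2$, do not depend on $m$, and satisfy the following conditions.

- Each $f_t''$ is bounded and uniformly continuous. The map $t\mapsto(f_t(0),f_t'(0),f_t'')$ is continuous, with the supremum norm on the last entry.
- $\Psi_t(a)$ and its first two derivatives in $a$ are continuous in $(t,a)$.
- The start is quadratic: $\Psi_0(a)=a_1$, and the first component of $f_0$ is $\lambda s^2/2$ with $\lambda>0$.

Separable penalties are the case $d=1$, $\Psi_t(a)=a$. For $a\in\mathbb R^d$ put
$$\psi=\nabla\Psi_t(a)\cdot f_t',\qquad M=\nabla^2\Psi_t(a).$$
With $a=\frac1m\sum_if_t(s_i)$ and functions acting entrywise, the gradient is $\mathbf A^\top(\mathbf A\mathbf s-\mathbf x)+\psi(\mathbf s)$, and
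$$\langle\mathbf u,\nabla^2\Phi_t(\mathbf s)\mathbf u\rangle=\|\mathbf A\mathbf u\|^2+\langle\mathbf u,\psi'(\mathbf s)\mathbf u\rangle+\langle\mathbf u,f_t'(\mathbf s)\rangle^\top M\langle\mathbf u,f_t'(\mathbf s)\rangle.\tag{2}$$

> - Initialization: set $\mathbf s=\mathbf 0$ and choose $0=t_0<\dots<t_K=1$.
> - For $k=0,\dots,K$:
>   1. Repeat $L$ times: $\mathbf s\leftarrow\mathbf s-\mu\nabla\Phi_{t_k}(\mathbf s)$.
>   2. Record $\hat{\mathbf s}_k=\mathbf s$.
> - Return $\hat{\mathbf s}_K$.

**Fig. 1.** Graduated non-convexity.

The procedure in Fig. 1 is meant to follow a curve of local minima. For $\gamma>0$, a *$\gamma$-track* is a continuous curve $\mathbf s(t)$, $0\le t\le1$, with
$$\nabla\Phi_t(\mathbf s(t))=\mathbf 0,\qquad\nabla^2\Phi_t(\mathbf s(t))\succeq\gamma\mathbf I,\qquad\|\mathbf s(t)\|\le1/\gamma .$$
Any two tracks coincide, since they start at the unique minimizer of $\Phi_0$ and nondegenerate stationary points continue uniquely.

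### 3. SCALAR EQUATIONS AND THE THRESHOLD

Fix $t$ and $\theta=(v,c,a)\in(0,\infty)\times(0,1)\times\mathbb R^d$ with $c+\inf\psi'>0$. Let $Z\sim\mathcal N(0,1)$ be independent of $X$, and set
$$\eta=(\mathrm{id}+\psi/c)^{-1},\quad\xi=\sqrt vZ,\quad Y=X+\xi,\quad S=\eta(Y),\quad h=S-X,$$
$$q=\eta'(Y)=\frac c{c+\psi'(S)}.$$
We call $\theta$ a *solution* at $t$ if
$$\mathbb Eh^2=\delta v,\qquad\mathbb Eq=\delta(1-c),\qquad\mathbb Ef_t(S)=a.\tag{3}$$
It is *regular* if, in addition, $\mathbb Eq^2<\delta$ and the following form is positive definite on $L^2(X,Z)$:
$$\mathcal Q(u)=\mathbb E\Big[\frac cq\,u^2\Big]+\frac{\langle u,h-\xi\rangle^2-c\langle u,h\rangle^2}{\delta v}+\langle u,f_t'(S)\rangle^\top M\langle u,f_t'(S)\rangle.\tag{4}$$
Equations (3) are the usual replica-symmetric equations. The inequality $\mathbb Eq^2<\delta$ is the de Almeida–Thouless condition, whose failure signals glassy states (see [11]).

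We will use an elementary test, valid for vectors and for random variables. Let $D$ lie between two positive constants, let $\phi$ be a finite list, and let $N$ be symmetric. Substituting $u=D^{-1/2}w$ shows that $\langle u,Du\rangle+\langle u,\phi\rangle^\top N\langle u,\phi\rangle$ is positive definite exactly when
$$I+G^{1/2}NG^{1/2}\succ0,\qquad G_{ij}=\langle\phi_i,\phi_j/D\rangle.\tag{5}$$
The form then dominates a positive multiple of $\|u\|^2$. In particular, regularity is an open condition in $(t,\theta)$.

A regular solution exists at $t=0$. There $\eta(y)=\beta y$ with $\beta=c/(c+\lambda)$, and the equation $\beta=\delta(1-c)$ determines $c$. Since $\beta^2<\delta$, the first equation of (3) determines $v>0$. Finally, $\mathcal Q(u)\ge\lambda\|u\|^2$.

For $Y=X+\sqrt vZ$, let $\pi_v(y)=\mathbb E[X\mid Y=y]$, $V(y)=\pi_v'(y)=\operatorname{Var}(X\mid Y=y)/v$, and $\operatorname{mmse}(v)=\mathbb E(\pi_v(Y)-X)^2$. Define
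$$\Lambda(v)=\inf_\eta\max\Big\{\frac{\mathbb E(\eta(Y)-X)^2}v,\ \mathbb E\eta'(Y),\ \mathbb E\eta'(Y)^2,\ \mathbb E[\eta'(Y)V(Y)]\Big\},\tag{6}$$
where $\eta$ ranges over nondecreasing Lipschitz functions. The threshold is
$$\boxed{\delta_{\rm GNC}=\sup_{v>0}\Lambda(v).}$$

All four entries of (6) are convex in $\eta$. By dominated convergence, we may restrict to smooth $\eta$ whose derivative is positive, and constant outside a compact set. For such $\eta$, the first three entries are continuous in $v$. The fourth equals $\inf_g\mathbb E[\eta'(Y)(X-g(Y))^2]/v$, taken over bounded continuous $g$, so it is upper semicontinuous. Hence $\Lambda$ is upper semicontinuous.

### 4. STABILITY PROPERTIES OF GRADUATED NON-CONVEXITY

We first relate tracks to curves of regular solutions (Theorem 1), and then optimize over families (Theorem 2). Six lemmas come first, two of them quoted. Lemma 3 uses Bolthausen's iteration [17]. Lemma 4 follows Celentano's idea of applying a Gaussian comparison after conditioning on AMP iterates [18].

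Let $\Gamma$ be a separable, infinite-dimensional space of centered jointly Gaussian variables, independent of $X$. Fix a linear map $J:L^2(X,\Gamma)\to\Gamma$ with $\langle JU,JW\rangle=\langle U,W\rangle/\delta$. A *chain* is a finite sequence
$$U_j=F_j(X,JU_1,\dots,JU_{j-1}),$$
with each $F_j$ Lipschitz and $C^1$. Put $b_{ji}=\mathbb E[\partial F_j/\partial(JU_i)]/\delta$, and associate with the chain the vectors
$$\mathbf u_j=F_j(\mathbf s_0,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{j-1}),\quad\mathbf z_j=\mathbf A\mathbf u_j+\sum_{i<j}b_{ji}\mathbf z_i,\quad\boldsymbol\zeta_j=\mathbf u_j-\mathbf A^\top\mathbf z_j.$$

**Lemma 1** (state evolution [19, 20]; see [4] for iterations with memory): The empirical law of the coordinates of $(\mathbf s_0,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(X,JU_1,\dots,JU_k)$. Also $\langle\mathbf z_i,\mathbf z_j\rangle\to\langle U_i,U_j\rangle$ in probability.

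Chains can be concatenated. The closure $\mathcal H$ of all their members is therefore a $J$-invariant Hilbert space containing $X$ and every square-integrable function of finitely many of its elements. Let $J^*$ be the adjoint of $J$ on $\mathcal H$. Gaussian integration by parts gives $J^*U_j=\sum_ib_{ji}U_i$, so
$$\|\mathbf A\mathbf u_j\|\to\|U_j-J^*U_j\|.\tag{7}$$

**Lemma 2** (Gordon's comparison [21]): Let the matrix $\mathbf G$ and the vectors $\mathbf g,\mathbf g'$ have independent standard normal entries. For a compact set $\mathcal W$, a continuous function $R$ and $\tau\in\mathbb R$,
$$\mathbb P\Big(\min_{\mathbf w\in\mathcal W}\|\mathbf G\mathbf w\|_2^2+R(\mathbf w)<\tau\Big)\le2\,\mathbb P\Big(\min_{\mathbf w\in\mathcal W}(\|\mathbf g'\|_2\|\mathbf w\|_2-\mathbf g^\top\mathbf w)_+^2+R(\mathbf w)\le\tau\Big),$$
where $\mathbf g'$ has as many entries as $\mathbf G$ has rows.

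**Lemma 3:** Let $\theta$ be a solution at $t$ with $\omega=(\mathbb Eq^2/\delta)^{1/2}<1$. Consider the chain
$$h^0=\sqrt{\delta v},\qquad\xi^j=Jh^{j-1},\qquad h^j=\eta(X+\xi^j)-X,$$
with vectors $\mathbf h^j,\mathbf z^j,\boldsymbol\xi^{j+1}$, and put $\mathbf s^j=\mathbf s_0+\mathbf h^j$. Every $\xi^j$ is $\mathcal N(0,v)$. The pair $(\xi^j,h^j)$ converges in $L^2$, at rate $O(\omega^j)$, to a pair $(\xi,h)$ distributed as in Section 3 and satisfying $Jh=\xi$. For each $j\ge1$, $\|\nabla\Phi_t(\mathbf s^j)\|\le C\omega^j$ w.h.p.

*Proof:* The variances follow inductively from (3). If $\xi',\xi''\in\Gamma$ both have variance $v$, then
$$\|\eta(X+\xi')-\eta(X+\xi'')\|^2\le\mathbb Eq^2\,\|\xi'-\xi''\|^2.$$
To see this, condition on $X$, expand in Hermite polynomials, and use $1-\varrho^k\le k(1-\varrho)$ for the correlation $\varrho$. Successive differences therefore shrink by the factor $\omega$.

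Next, $\mathbf A\mathbf h^j=\mathbf z^j-(1-c)\mathbf z^{j-1}$ and $\psi(\mathbf s^j)=c(\boldsymbol\xi^j-\mathbf h^j)$. The average of $f_t(\mathbf s^j)$ tends to $a$. Up to a vector of norm $o(1)$, the gradient is thus
$$c(\boldsymbol\xi^j-\boldsymbol\xi^{j+1})+(1-c)\mathbf A^\top(\mathbf z^j-\mathbf z^{j-1}).$$
Now use Lemma 1 and the fact that $\|\mathbf A\|_{\rm op}$ is bounded w.h.p. ■

**Lemma 4:** Let $\theta$ be a regular solution at $t$. There are $\gamma,r>0$ and a closed neighborhood $\mathcal I$ of $t$ such that, for every large fixed $k$, w.h.p.
$$\nabla^2\Phi_{t'}(\mathbf s)\succeq\gamma\mathbf I\quad\text{for all }t'\in\mathcal I\text{ and }\|\mathbf s-\mathbf s^k\|\le2r.$$

*Proof:* The function $b\mapsto\mathbb E[b/(\psi'(S)+b)]-\delta(1-b)$ vanishes at $c$, with derivative $(\delta-\mathbb Eq^2)/c>0$. Choose $b<c$ close to $c$, and then $\gamma$ small. Then $\psi'+b-3\gamma$ has positive infimum, and $D=\psi'(S)+b-3\gamma$ satisfies
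$$b\,\mathbb E[1/D]<\delta(1-b).\tag{8}$$
Moreover, (4) stays positive definite when $c/q$ is replaced by $D$ and the remaining $c$ by $b$.

The variables $h^0,\dots,h^{k-1}$ are linearly independent. Indeed, if $h^0,\dots,h^{j-1}$ are, then $\xi^j$ has positive variance given $X,\xi^1,\dots,\xi^{j-1}$, and $h^j$ is strictly increasing in $\xi^j$. Take an orthonormal basis $e_0,\dots,e_{k-1}$ of their span, with $e_0=h^{k-1}/\sqrt{\delta v}$.

Applying the same coefficients to $\mathbf h^j,\mathbf z^j,\boldsymbol\xi^{j+1}$ gives vectors $\mathbf e_j,\mathbf y_j,\mathbf g_j$ with $\mathbf A^\top\mathbf y_j=\mathbf e_j-\mathbf g_j$. The $\mathbf e_j$ and the $\mathbf y_j$ are asymptotically orthonormal bases of subspaces $E$ and $F$, and $\mathbf AE\subset F$. Condition on $\mathbf s_0$ and on all these vectors. The block of $\mathbf A$ from $E^\perp$ to $F^\perp$ still has independent $\mathcal N(0,1/n)$ entries.

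For $\|\mathbf u\|=1$, put $\alpha_j=\langle\mathbf u,\mathbf e_j\rangle$ for $j<k$, and let $\alpha_k$ be the norm of the component of $\mathbf u$ in $E^\perp$. Let $\mathbf g_k$ have fresh independent $\mathcal N(0,1/\delta)$ entries, and put $\beta_j=\langle\mathbf u,\mathbf g_j\rangle$. Apply Lemma 2 to the unexposed block. The function $R$ collects the other terms of (2), minimized over $\mathbf s$, $t'$ and the component of $\mathbf u$ in $E$. It then suffices to bound (2) from below with $\|\mathbf A\mathbf u\|^2$ replaced by
$$\sum_{j<k}(\alpha_j-\beta_j)^2+(\alpha_k-\beta_k)_+^2+o(1).$$
Each term with $j\ge1$ is at least $b\alpha_j^2-b\beta_j^2/(1-b)$, and $\sum_j\alpha_j^2=1+o(1)$. So this expression is at least
$$b-b\alpha_0^2+(\alpha_0-\beta_0)^2-\frac b{1-b}\sum_{j\ge1}\beta_j^2-o(1).$$
Here $\beta_0=\langle\mathbf u,\boldsymbol\xi^k\rangle/\sqrt{\delta v}$ and $\alpha_0=\langle\mathbf u,\mathbf h^k\rangle/\sqrt{\delta v}+O(\omega^k)$.

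Up to $O(\omega^k)$, the resulting lower bound is $3\gamma$ plus a form of the type tested in (5). Its list is $(\mathbf h^k,\boldsymbol\xi^k,f_{t'}'(\mathbf s);\mathbf g_1,\dots,\mathbf g_k)$, and its matrix $N$ is block diagonal with norm bounded independently of $k$.

First take $\mathbf s=\mathbf s^k$ and $t'=t$. The limits of $\mathbf g_1,\dots,\mathbf g_k$ are independent $\mathcal N(0,1/\delta)$ variables, independent of $(X,\xi^k)$. Hence the limit of $G$ is block diagonal too. Its first block does not depend on $k$ and passes (5) by the choice of $b$ and $\gamma$. Its second block is $\delta^{-1}\mathbb E[1/D]\,I$ and passes (5) by (8). Thus (5) holds with a margin independent of $k$.

Now vary $\mathbf s$ and $t'$. For small $r$ and $\mathcal I$, the matrix $N$ and the vectors $f_{t'}'(\mathbf s)$ change little in norm. The entries of $1/D$ stay positive and bounded, and change little outside a small fraction of the coordinates. Linear combinations of the list with unit coefficient vectors have limit laws with uniformly integrable squares, uniformly in $k$. So $G$ changes little in operator norm, and (5) persists with $r$ and $\mathcal I$ independent of $k$. ■

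**Lemma 5:** Let $\theta$ be a solution at $t$ with $\mathbb Eq^2<\delta$, and fix $\gamma,C>0$. Suppose that for every large $k$, with probability not tending to zero, some $\mathbf s$ with $\|\mathbf s-\mathbf s^k\|\le C\omega^k$ has $\nabla^2\Phi_t(\mathbf s)\succeq\gamma\mathbf I$. Then
$$\mathcal Q(u)\ge\gamma\|u\|^2\ \text{ for all }u,\qquad(c+\inf\psi')(1-\mathbb Eq^2/\delta)\ge\gamma.\tag{9}$$

*Proof:* Evaluate (2) at the vector associated with a member $U$ of any chain. Let $m\to\infty$ and then $k\to\infty$. By Lemma 1 and (7),
$$\mathcal B(U):=\|U-J^*U\|^2+\mathbb E[\psi'(S)U^2]+\langle U,f_t'(S)\rangle^\top M\langle U,f_t'(S)\rangle\ge\gamma\|U\|^2.$$
By density this holds on all of $\mathcal H$.

Let $P$ be the projection of $\mathcal H$ onto $h^\perp$. Since $Jh=\xi$, the elements of $J(h^\perp)$ are independent of $(X,\xi)$. For $u\in L^2(X,\xi)$, the map $g\mapsto JP(u+qg)$ is therefore a contraction of $J(h^\perp)$, with ratio $\omega$. Let $g$ be its fixed point and put $U=u+qg$. Then
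$$\|PU\|^2=\delta\|g\|^2,\qquad\|U\|^2=\|u\|^2+\mathbb Eq^2\,\|g\|^2.\tag{10}$$
For $W\perp h$ we have $\langle U,JW\rangle=\mathbb Eq\,\langle g,JW\rangle=(1-c)\langle PU,W\rangle$. Hence $PJ^*U=(1-c)PU$, and
$$\begin{aligned}\|U-J^*U\|^2&=c^2\|PU\|^2+\langle u,h-\xi\rangle^2/(\delta v),\\ \mathbb E[(c+\psi'(S))U^2]&=\mathbb E[cu^2/q]+c(1-c)\|PU\|^2,\\ -c\|U\|^2&=-c\|PU\|^2-c\langle u,h\rangle^2/(\delta v).\end{aligned}$$
Also $\langle U,f_t'(S)\rangle=\langle u,f_t'(S)\rangle$. Adding gives $\mathcal B(U)=\mathcal Q(u)$, and the first claim follows from (10).

For the second, take $u\ne0$ orthogonal to $h,\xi,f_t'(S)$ and supported on $\{\psi'(S)\le\inf\psi'+\kappa\}$. Such a $u$ exists because $S$ has a positive density. Then $\mathcal Q(u)\le(c+\inf\psi'+\kappa)\|u\|^2$, while (10) gives $\|U\|^2=\|u\|^2/(1-\mathbb Eq^2/\delta)$. Let $\kappa\to0$. ■

**Lemma 6:** Near a regular solution at $t$, the solutions form a unique continuous branch parametrized by $t$, and all are regular.

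*Proof:* Write the middle equation of (3) as $\langle h,Z\rangle=\delta\sqrt v(1-c)$. The system is then $C^1$ in $\theta$, with Jacobian continuous in $(t,\theta)$. Let $(\dot v,\dot c,\dot a)$ be in the kernel of the Jacobian, and let $u$ be the corresponding derivative of $h$. Then
$$\dot v=\frac{2\langle u,h\rangle}\delta,\qquad\dot c=\frac{(1-c)\langle u,h\rangle-\langle u,\xi\rangle}{\delta v},\qquad\dot a=\langle u,f_t'(S)\rangle.$$
Differentiating the identity $c(h-\xi)+\psi(S)=0$ gives
$$\frac cq\,u+\dot c\,(h-\xi)-\frac{c\dot v}{2v}\,\xi+f_t'(S)^\top M\dot a=0.$$
The inner product of this equation with $u$ reads $\mathcal Q(u)=0$. So $u=0$ and the kernel is trivial. The implicit function theorem applies, and regularity is open. ■

**Theorem 1:** Consider any family (1).

(a) Suppose $\theta(t)$, $0\le t\le1$, is a continuous curve of regular solutions. Then there are $\gamma,r>0$ such that w.h.p. a $\gamma$-track exists and $\nabla^2\Phi_t\succeq\gamma\mathbf I$ within distance $r$ of $\mathbf s(t)$, for all $t$. For each $t$, $\|\mathbf s(t)-\mathbf s_0\|^2\to\delta v(t)$ in probability.

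Moreover, there are constants $\mu,\Delta,L_0,\epsilon_0,C$, independent of $m$, for which the following holds w.h.p. For every grid of mesh at most $\Delta$, every $L\ge L_0$ and every noise with $\|\mathbf n\|\le\epsilon_0$, Fig. 1 run on $\mathbf A\mathbf s_0+\mathbf n$ satisfies
$$\|\hat{\mathbf s}_k-\mathbf s(t_k)\|\le C(1-\mu\gamma)^L+C\|\mathbf n\|\quad\text{for all }k.$$

(b) Conversely, suppose that for some $\gamma>0$ a $\gamma$-track exists with probability not tending to zero. Then for every $v_1>0$ there is a continuous curve of regular solutions, starting at $t=0$, which either reaches $t=1$ or reaches $v\le v_1$.

*Proof:* (a) The constants of Lemma 3 are uniform along the curve, so its limit $h(t)$ is continuous in $L^2$. Apply Lemma 4 at each point, and cover $[0,1]$ by finitely many overlapping intervals $\mathcal I_i$, with centers $\tau_i$ and constants $\gamma_i,r_i$. Take the intervals so short that, for large $k$, w.h.p.
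$$\|h(t)-h(\tau_i)\|\le r_i/4,\qquad\|\nabla\Phi_t(\mathbf s^k(\tau_i))\|\le\gamma_ir_i/4\qquad(t\in\mathcal I_i).$$
By strong convexity, $\Phi_t$ has exactly one stationary point in the ball of radius $2r_i$ about $\mathbf s^k(\tau_i)$. It lies within $r_i/4$ of the center and is continuous in $t$.

For fixed $t\in\mathcal I_i$ and large $j$, Lemma 1 places $\mathbf s^j(t)$ in the same ball. By Lemma 3 it is within $O(\omega^j)$ of the stationary point. Applied at one point of each overlap, this shows that the pieces join into a track. Letting $j\to\infty$ gives the limiting error.

As long as $\mathbf s(t')$ is within $r$ of $\mathbf s(t)$,
$$\gamma\|\mathbf s(t')-\mathbf s(t)\|\le\|\nabla\Phi_t(\mathbf s(t'))-\nabla\Phi_{t'}(\mathbf s(t'))\|.$$
The right side tends to zero with $|t-t'|$, uniformly in $m$. So for small $\Delta$, consecutive targets are within $r/2$. The Hessians are bounded above on the balls. For small $\mu$, each step therefore multiplies the distance to the target by at most $1-\mu\gamma$ and adds at most $\mu\|\mathbf A^\top\mathbf n\|$. At $t=0$ this holds globally. Induction over the stages finishes (a), which also holds on any initial interval of $[0,1]$.

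(b) Suppose no such curve reaches $v\le v_1$, and let $t_*$ be the supremum of their endpoints. On each curve, the track from (a) coincides with the assumed one. Lemma 5 then gives (9) with the same $\gamma$ throughout.

The bound $\|\mathbf s(t)\|\le1/\gamma$ bounds $v$ and $a$, and hence $\sup|\psi'|$. By (9), both $c+\inf\psi'$ and $1-\mathbb Eq^2/\delta$ stay away from zero. Since $\delta(1-c)/c=\mathbb E[1/(c+\psi'(S))]$, the parameter $c$ stays in a compact subset of $(0,1)$.

Thus solutions at times tending to $t_*$ have a subsequential limit, which is a regular solution at $t_*$. By Lemma 6, one of our curves joins the branch through this limit. Hence $t_*=1$ and it is attained. ■

**Theorem 2:**

(a) If $\delta>\delta_{\rm GNC}$, then for every $\mathcal E>0$ there are a family and $\gamma>0$ such that w.h.p. a $\gamma$-track exists with $\|\mathbf s(1)-\mathbf s_0\|^2\le\mathcal E$. All conclusions of Theorem 1(a) hold for it.

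(b) If $\delta<\delta_{\rm GNC}$, there is $\mathcal E>0$ such that, for every family and every $\gamma>0$, the probability of such a track tends to zero.

*Proof:* (a) Put $v_0=\mathbb EX^2/\delta$ and fix $0<v_1<\min(v_0,\mathcal E/\delta)$. For each $v\in[v_1,v_0]$, choose a smooth $\eta$ as in Section 3 with all four entries of (6) below $\delta$. At $v_0$ we may take $\eta(y)=\beta y$ with $\beta$ small. The inequalities persist for nearby $v$ and under convex combinations. A finite partition of unity therefore gives a continuous choice $\bar\eta_v$, equal to $\beta y$ near $v_0$.

For $v<v_0$, the zero function has mean square error above $\delta v$, while $\bar\eta_v$ has error below it. So a unique multiple $\eta_v$ of $\bar\eta_v$, with factor in $(0,1)$, has error exactly $\delta v$. The factor is continuous in $v$, and the other three entries only decrease. Define
$$c_v=1-\mathbb E\eta_v'(Y)/\delta,\qquad\rho_v'=c_v(\eta_v^{-1}-\mathrm{id}),\qquad\rho_v(0)=0.$$
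Fix $v_2\in(v_1,v_0)$ so close to $v_0$ that $\rho_{v_2}$ is a positive quadratic.

We have $\mathbb E[q(h-\mathbb E[h\mid Y])^2]=v\,\mathbb E[qV]<\delta v$, and $\mathbb E[h\mid Y]$ is a function of $S$. By approximation and compactness, there are $\kappa>0$ and smooth compactly supported $\varphi_2,\dots,\varphi_d$ such that, for each $v\in[v_1,v_2]$, some $j$ satisfies
$$\mathbb E[q(h-\varphi_j(S))^2]\le(1-\kappa)\delta v.$$
Let $f_v$ consist of $\rho_v$ and primitives of the $\varphi_j$, and put
$$\bar a(v)=\mathbb Ef_v(S),\qquad\Psi_v(a)=a_1+\frac B2\sum_{j\ge2}(a_j-\bar a_j(v))^2.$$
Then $(v,c_v,\bar a(v))$ is a solution with $\mathbb Eq^2<\delta$. The Cauchy–Schwarz inequality gives
$$\langle u,h\rangle^2\le(1-\kappa^2)\,\delta v\,\mathbb E[u^2/q]+(1+1/\kappa)\langle u,\varphi_j(S)\rangle^2.$$
So $\mathcal Q$ is positive definite when $B=(1+1/\kappa)/(\delta v_1)$.

Let the family first raise $B$ from zero to this value at $v=v_2$, where regularity already holds for $B=0$. Let it then lower $v$ to $v_1$. Theorem 1(a) applies.

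(b) Every regular solution has $\Lambda(v)\le\delta$. For its own $\eta$, the first three entries of (6) are at most $\delta$ by definition. For the fourth, take $u=q(\pi_v(Y)-X)$. Since $\mathbb E[u\mid Y]=0$, this $u$ is orthogonal to $h-\xi=S-Y$ and to $f_t'(S)$. With $w=\mathbb E[qV]>0$, (4) becomes
$$\mathcal Q(u)=c\,v\,w\,(1-w/\delta),\tag{11}$$
so $w<\delta$.

The linear $\eta$ of the solution at $t=0$ also shows that $\Lambda(v)\le\delta$ for all $v\ge v(0)$. Choose $v_1$ with $\Lambda(v_1)>\delta$. Every continuous regular curve then starts above $v_1$ and stays above it. If $\gamma$-tracks exist with probability not tending to zero, Theorem 1 shows that their final error tends to $\delta v(1)>\delta v_1$. Take $\mathcal E=\delta v_1$. ■

For sparse signals, Robust-SL0 can finish the job. Its inner step subtracts $\mu_0s_ie^{-s_i^2/2\sigma^2}$ from each $s_i$, and projects onto $\mathbf A\mathbf s=\mathbf x$ whenever $\|\mathbf A\mathbf s-\mathbf x\|>\epsilon$.

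**Corollary:** Let $\delta>\max(\delta_{\rm GNC},p)$ and $0<\mu_0\le1$. There are $\epsilon_1,C>0$ such that w.h.p. the following holds whenever $\mathbf x=\mathbf A\mathbf s_0+\mathbf n$ with $\|\mathbf n\|\le\epsilon\le\epsilon_1$. A bounded number of steps of Fig. 1, one projection onto $\mathbf A\mathbf s=\mathbf x$, and $O(\log(1/\epsilon))$ steps of Robust-SL0 give $\|\hat{\mathbf s}-\mathbf s_0\|\le C\epsilon$. For $\epsilon=0$, the iterates converge geometrically to $\mathbf s_0$.

*Proof:* Let $T$ be the support of $\mathbf s_0$. The least singular value of $k$ given columns is below $1-\sqrt{k/n}-y$ with probability at most $e^{-ny^2/2}$ [22]. Since $p<\delta$, a union bound gives $\kappa\in(0,1)$ and $C_1>1$ such that w.h.p.
$$\|\mathbf h\|^2\le C_1\big(\|\mathbf A\mathbf h\|^2+\|\mathbf h_{(T\cup I)^c}\|^2\big)\quad\text{for all }\mathbf h\text{ and }|I|\le\kappa^2m.$$
Suppose $\|\mathbf A\mathbf s-\mathbf x\|\le\epsilon$, and $\mathbf h=\mathbf s-\mathbf s_0$ has $\|\mathbf h\|\le\kappa\sigma$. Take $I=\{i:|h_i|>\sigma\}$. The update outside $T$ lowers $\|\mathbf h\|^2$ by at least $\mu_0e^{-1/2}(\|\mathbf h\|^2/C_1-4\epsilon^2)$. It therefore leaves norm at most $(1-\beta)\|\mathbf h\|+2\epsilon$, for a constant $\beta>0$.

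On $T$, each update is at most $\sigma$. It is at most $2\sigma^2/\alpha$ when $|s_{0,i}|>\alpha$ and $|h_i|\le\alpha/2$. The squared norm of this part is thus at most
$$\sigma^2\big(\mathbb P(0<|X|\le\alpha)+o(1)+8\sigma^2/\alpha^2\big).$$
Choose $\alpha$, and then $\sigma_1$, to make this at most $(\beta\kappa\sigma/8)^2$ for all $\sigma\le\sigma_1$. A projection adds at most $\|\mathbf A^\dagger\|_{\rm op}\epsilon=O(\epsilon)$.

Hence, while $\sigma$ exceeds a constant multiple of $\epsilon$, the new error is at most $(1-\beta)\|\mathbf h\|+\beta\kappa\sigma/4$. After boundedly many steps it is at most $\kappa\sigma/2$, and $\sigma$ can be halved. Theorem 2(a) supplies the starting point for $\sigma_1$. ■

**Remark.** Theorem 1 answers the question of [6] for any family that has a regular curve: a fixed mesh suffices, whatever the dimension. The family in Theorem 2(a) depends on the law of $X$ and contains a non-separable quadratic term. We do not claim that the Gaussian kernel of SL0 attains $\delta_{\rm GNC}$. Theorem 2(b) covers separable families in particular, but it makes no claim about runs that jump between minima or pass through degenerate points.

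### 5. COMPARISON WITH BASIS PURSUIT AND MESSAGE PASSING

The threshold of BP is [1, 2]
$$\delta_{\rm BP}(p)=\min_{\alpha\ge0}\big\{p(1+\alpha^2)+(1-p)\mathbb E(|Z|-\alpha)_+^2\big\}.$$
By stationarity, it equals $p+(1-p)\mathbb P(|Z|>\alpha)$ at the minimizer. It behaves like $2p\log(1/p)$ as $p\to0$.

**Theorem 3:** If $0<p<1$, then $\delta_{\rm GNC}<\delta_{\rm BP}(p)$. If the nonzero entries are distributed as a fixed variable $W$, then
$$\limsup_{p\to0}\frac{\delta_{\rm GNC}}{\delta_{\rm BP}(p)}\le\chi:=\sup_{y>0}\frac{\mathbb E[W^2;|W|\le y]}{y^2}.$$

*Proof:* Use soft thresholding at $\alpha\sqrt v$ in (6), with the minimizing $\alpha$. Its risk at every finite amplitude is below $v(1+\alpha^2)$, so the first entry is below $\delta_{\rm BP}$. The next two equal $\mathbb P(|Y|>\alpha\sqrt v)<\delta_{\rm BP}$. The fourth is at most $\operatorname{mmse}(v)/v$, hence at most the first. So $\Lambda(v)<\delta_{\rm BP}$ for each $v$.

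Next let $\eta$ vanish on $|y|\le b\sqrt v$, equal $y$ on $|y|\ge(1+\kappa)b\sqrt v$, and be linear in between. Note that $V(Y)\le\mathbb E[Z^2\mid Y]$. With $\kappa=1$, dominated convergence gives
$$\limsup_{v\to0}\Lambda(v)\le p+4\,\mathbb E[1+Z^2;|Z|>b].$$
This is below $\delta_{\rm BP}$ for large $b$. Also $\Lambda(v)\le\mathbb EX^2/v$. Upper semicontinuity now proves the first claim.

For the second, fix $\kappa$ and take $b^2=2(1+\kappa)\log(1/p)$. Zero coefficients contribute $o(p)$ to every entry, and the last three entries are $O(p)$. For a nonzero coefficient,
$$|\eta(Y)-X|\le(2+1/\kappa)\sqrt v\,|Z|+|X|\,\mathbf 1\{|X|\le(1+2\kappa)b\sqrt v\}.$$
So the first entry is at most $p\big(\sqrt\chi(1+2\kappa)b+O(1)\big)^2$, uniformly in $v$. Let $p\to0$ and then $\kappa\to0$. ■

For Gaussian $W$, the amplitude model of [6], $\chi\approx0.214$. In the sparse limit, BP thus needs more than $4.6$ times as many equations as GNC.

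Bayesian AMP reaches arbitrarily small error when $\delta$ exceeds $\delta_{\rm AMP}=\sup_v\operatorname{mmse}(v)/v$ [4, 16]. Clearly $\delta_{\rm AMP}\le\delta_{\rm GNC}$.

**Theorem 4:**

(a) If the fourth entry is deleted from (6), the resulting threshold is exactly $\delta_{\rm AMP}$, for every $X$.

(b) If $X\in\{0,1\}$ and $0.06\le p\le0.94$, then $\delta_{\rm GNC}>\delta_{\rm AMP}$.

*Proof:* (a) Fix $\delta>\delta_{\rm AMP}$ and $v>0$. Suppose no $\eta$ with $\mathbb E\eta'<\delta$ has both its first and third entries below $\delta$. Separation of convex sets in the plane gives $w\ge0$ with
$$\mathbb E(\eta(Y)-X)^2+w\,\mathbb E\eta'(Y)^2\ge\delta(v+w)\tag{12}$$
for all such $\eta$. The coefficient of the first term cannot vanish, as $\eta=0$ shows.

Put $Y'=Y+\sqrt wZ'$, with $Z'$ an independent standard normal. The function $\pi_{v+w}$ is nondecreasing, and
$$\mathbb E(\pi_{v+w}(Y')-X)^2=\mathbb E[(Y'-X)\pi_{v+w}(Y')]=\operatorname{mmse}(v+w)<\delta(v+w).$$
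Approximate it in $L^2$ by a smooth nondecreasing Lipschitz $\zeta$ that keeps both quantities below $\delta(v+w)$. Then $\mathbb E\zeta'(Y')<\delta$, by Gaussian integration by parts.

Set $\eta(y)=\mathbb E\zeta(y+\sqrt wZ')$, so that $\mathbb E\eta'(Y)<\delta$. Given $(X,Y)$, the variable $\zeta(Y')$ has mean $\eta(Y)$ and covariance $\sqrt w\,\eta'(Y)$ with $Z'$. Its conditional variance is thus at least $w\eta'(Y)^2$. So the left side of (12) is at most $\mathbb E(\zeta(Y')-X)^2<\delta(v+w)$, a contradiction.

(b) Suppose both thresholds equal $\delta$. The ratio $\operatorname{mmse}(v)/v$ tends to zero at $0$ and at $\infty$, so it attains its maximum $\delta$ at some $v_*$. Put $A_1=v\,\mathbb E(V')^2$ and $A_2=\mathbb EV^3-\mathbb EV^2$. The derivative formulas of [23], written in terms of $v$, are
$$\operatorname{mmse}'(v)=\mathbb EV^2,\qquad-v\operatorname{mmse}''(v)=A_1-2A_2.$$
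Let $g$ be the density of $Y$ and put $R=(Vg)'/g$. Since $V=1+v(\log g)''$, integration by parts gives
$$v\|R\|^2=A_1-A_2,\qquad\mathbb E[\eta'V]=\mathbb EV^2-\langle\eta-\pi_v,R\rangle.$$
The mean square error of $\eta$ is $\operatorname{mmse}(v)+\|\eta-\pi_v\|^2$. Hence $\Lambda(v)\le\delta$ implies
$$\operatorname{mmse}'(v)-\delta\le\|R\|\sqrt{\delta v-\operatorname{mmse}(v)}.$$
Put $v=v_*(1-y)$, divide by $y$, and let $y\downarrow0$. With $\kappa=A_1-2A_2\ge0$ evaluated at $v_*$, we get $\kappa\le\sqrt{\kappa(A_1-A_2)/2}$. Whether or not $\kappa=0$, this yields
$$A_1\le3A_2\quad\text{at }v_*.\tag{13}$$

We now show that (13) is false. Put $\beta=1/(4v_*)$ and $l_0=\frac12\log\frac p{1-p}$, so that $l_0^2\le2$. Let $l=l_0+(Y-\frac12)/(2v_*)$, which is half the posterior log-odds. Then
$$V=\beta\operatorname{sech}^2l,\qquad v_*(V')^2=4\beta V^2\tanh^2l.$$
The symmetrized density of $l$ is proportional to $k(l)\cosh l$, where $k(l)=e^{-l^2/2\beta}\cosh(ll_0/\beta)$.

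Let $\tau_j=\mathbb E[V^j\tanh^2l]/\mathbb EV^j$, so that $\mathbb EV^{j+1}=\beta(1-\tau_j)\mathbb EV^j$. At $v_*$ we have $\mathbb EV=\mathbb EV^2=\delta$. Therefore
$$\tau_1=1-1/\beta,\qquad A_1=4\beta\delta\tau_2,\qquad A_2=\beta\delta(\tau_1-\tau_2),$$
and (13) says that $7\tau_2\le3\tau_1$.

If $\beta\ge2$, then $l_0^2\le\beta$, so $k$ is strictly decreasing in $|l|$. This gives $\tau_1<\int\tanh^2\operatorname{sech}\big/\int\operatorname{sech}=1/2$, which contradicts $\tau_1=1-1/\beta$. Thus $\beta<2$.

Let $\mathbb E_0$ refer to the density proportional to $\operatorname{sech}^3(l)\,e^{-l^2/2\beta}$. The factor $\cosh(ll_0/\beta)$ is nondecreasing in $|l|$, so $\tau_2\ge\mathbb E_0\tanh^2l$. Integration by parts against $\tanh l$ and against $l$ gives
$$1=4\,\mathbb E_0\tanh^2l+\frac{\mathbb E_0[l\tanh l]}\beta,\qquad1=3\,\mathbb E_0[l\tanh l]+\frac{\mathbb E_0l^2}\beta.$$
Since $l^2\ge l\tanh l$, the second identity gives $\mathbb E_0[l\tanh l]\le\beta/(3\beta+1)$. The first then gives
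$$7\tau_2\ge\frac{21\beta}{12\beta+4}>\frac{3(\beta-1)}\beta=3\tau_1.$$
The strict inequality is equivalent to $(5\beta+2)(\beta-2)<0$. This contradicts (13). ■

### 6. CONCLUSIONS

Following a nondegenerate local minimum from a quadratic penalty to the signal is possible above $\delta_{\rm GNC}$ and impossible below it. Above the threshold, a schedule of bounded length suffices for any fixed accuracy and tolerates bounded noise. The method always improves on BP for sparse signals, yet for 0/1 signals of moderate density no family (1) lets it match message passing. By Theorem 4(a), this gap is due to the fourth entry of (6). It expresses the instability (11), along the part of the signal that the current estimate does not explain. Whether separable penalties alone attain $\delta_{\rm GNC}$ remains open.
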